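# A short proof of uniform local asymptotic normality for the empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng and Schick established a uniform quadratic expansion of the local empirical log-likelihood ratio for irregular and estimated constraint functions. They assume that the true constraint has mean zero and a finite positive definite dispersion matrix, and that the estimated constraint is locally consistent in empirical mean square and has an asymptotically linear average. This note gives a short proof under the same assumptions. The empirical likelihood is enclosed between two explicit products, and one inequality for the logarithm handles both. No convex hull argument is needed, and neither the Lagrange multiplier nor the maximizing weights appear.

**AMS 2000 subject classifications:** Primary 62G05; secondary 62G20.

**Keywords and phrases:** Arithmetic-geometric mean inequality, estimated constraints, Euclidean likelihood weights, uniform local asymptotic normality.

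## 1. Introduction

Suppose we observe independent random elements $Z_1,\dots,Z_n$ whose common distribution $Q$ is an unknown member of a model $\mathcal Q$. The target is $\theta=\kappa(Q)$, where $\kappa$ maps $\mathcal Q$ onto an open set $\Theta\subset\mathbb R^k$. As in Peng and Schick (2018 [10]), the target satisfies $m\ge k$ moment equations which may involve other features of the distribution.

**(L0)** Each $R\in\mathcal Q$ comes with an $\mathbb R^m$-valued function $u_R$ such that, under $R$, the vector $u_R(\cdot,\kappa(R))$ has mean zero and a finite positive definite dispersion matrix.

Write $W$ for this matrix when $R=Q$, and put
$$
w_j=u_Q(Z_j,\theta),\qquad U_n=n^{-1/2}\sum_{j=1}^n w_j .
$$
With $\mathcal P_n$ the set of probability vectors of length $n$, the empirical likelihood of vectors $x_1,\dots,x_n$ in $\mathbb R^m$ is
$$
\mathcal R(x_1,\dots,x_n)=\sup\Big\{\prod_{j=1}^n n\pi_j:\ \pi\in\mathcal P_n,\ \sum_{j=1}^n\pi_jx_j=0\Big\},
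$$
where the supremum of the empty set is zero. Given an estimator $\hat u_n$ of $u_Q$, we study
$$
\hat{\mathcal R}_n(\vartheta)=\mathcal R\big(\hat u_n(Z_1,\vartheta),\dots,\hat u_n(Z_n,\vartheta)\big),\qquad \vartheta\in\Theta .
$$
Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, and probabilities are outer probabilities where measurability is in doubt. Two requirements are placed on $\hat u_n$.

**(L1)** For all finite $C$,
$$
\sup_{|t|\le C}\frac1n\sum_{j=1}^n\big|\hat u_n(Z_j,\theta+n^{-1/2}t)-w_j\big|^2=o_P(1).
$$

**(L2)** For some $m\times k$ matrix $A$ of rank $k$ and all finite $C$,
$$
\sup_{|t|\le C}\Big|n^{-1/2}\sum_{j=1}^n\hat u_n(Z_j,\theta+n^{-1/2}t)-U_n+At\Big|=o_P(1).
$$

The following is Theorem 2.2 of [10], the result on which that paper builds its theory of estimation and testing.

**Theorem 1.1.** *Assume (L0)–(L2), and set $\Gamma_n=A^\top W^{-1}U_n$ and $J=A^\top W^{-1}A$. Then, for all finite $C$,*
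$$
\sup_{|t|\le C}\big|-2\log\hat{\mathcal R}_n(\theta+n^{-1/2}t)-(U_n-At)^\top W^{-1}(U_n-At)\big|=o_P(1)
$$
*and*
$$
\sup_{|t|\le C}\Big|\log\frac{\hat{\mathcal R}_n(\theta+n^{-1/2}t)}{\hat{\mathcal R}_n(\theta)}-t^\top\Gamma_n+\frac12t^\top Jt\Big|=o_P(1).
$$

The matrix $J$ is invertible, and $\Gamma_n\Longrightarrow N(0,J)$ by the central limit theorem. Hence the second expansion is the uniform local asymptotic normality (ULAN) condition. For known constraint functions it was obtained under stronger hypotheses by Qin and Lawless (1994 [11]) and Parente and Smith (2011 [8]).

The usual route to such expansions is due to Owen (1988 [4], 1990 [5], 2001 [7]). The proof in [10] follows it by quoting Lemma 5.2 of Peng and Schick (2013 [9]), which is proved in five steps:

1. An auxiliary probability inequality places the origin in the interior of the convex hull of the constraint vectors.
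2. Owen's existence result provides a Lagrange multiplier.
3. The length of the multiplier is bounded.
4. Its distance from its linear approximation is bounded.
5. The log-likelihood is expanded at the multiplier.

Hjort, McKeague and Van Keilegom (2009 [2]) instead compare the dual maximization problem with a quadratic one. They assume that the empirical likelihood is positive with probability tending to one, and they must still control the dual maximizer.

The closest earlier argument is the proof of Lemma 1 in Namkoong (2026 [3]), which works directly with the weights, as do Duchi, Glynn and Namkoong (2021 [1]). It treats the mean of a triangular array and a general convex divergence that is smooth near one, and it already avoids the exact multiplier. A linear tilt of the uniform weights gives one bound. The opposite bound is an asymptotic one, obtained by locally inverting the derivative of the divergence with the inverse function theorem.

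Our proof has the same two-sided plan and uses the same weights, which are the Euclidean likelihood weights of Owen (1991 [6]). The simplification is that, for the empirical likelihood, the inversion and its limit argument can be dropped. If the weights are proportional to $1-a_j$ with $|a_j|<1$, then the arithmetic-geometric mean inequality with the factors $1+a_j$ supplies the opposite bound, and we get
$$
e^{q}\prod_{j=1}^n(1-a_j)\ \le\ \mathcal R\ \le\ \prod_{j=1}^n\frac1{1+a_j},\qquad q=\sum_{j=1}^na_j=\sum_{j=1}^na_j^2. \tag{1.1}
$$
The right-hand inequality is the easy half of Owen's duality formula, evaluated at an explicit point. Both sides of (1.1) are handled by a single estimate, applied once to $a_j$ and once to $-a_j$. This replaces all five steps above and gives a finite-sample error bound. Unlike the argument in [3], it is specific to the logarithm.

Section 2 proves (1.1) and the error bound. Section 3 deduces the abstract expansion on growing neighborhoods given as Theorem 8.1 in [10], and ends with the proof of Theorem 1.1. No result on empirical likelihood is quoted in these proofs.

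## 2. An inequality for the empirical likelihood

Fix $x_1,\dots,x_n$ in $\mathbb R^m$, abbreviate $\mathcal R(x_1,\dots,x_n)$ by $\mathcal R$, and let
$$
\bar x=\frac1n\sum_{j=1}^nx_j,\qquad S=\frac1n\sum_{j=1}^nx_jx_j^\top .
$$

**Lemma 2.1.** *Suppose $S$ is invertible, and set*
$$
a_j=\bar x^\top S^{-1}x_j,\qquad q=n\bar x^\top S^{-1}\bar x,\qquad \delta=\max_{1\le j\le n}|a_j| .
$$
*If $\delta<1$, then (1.1) holds and*
$$
|-2\log\mathcal R-q|\le\frac{2\delta q}{3(1-\delta)} . \tag{2.1}
$$

*Proof.* The definitions give
$$
\sum_{j=1}^n(1-a_j)x_j=0,\qquad \sum_{j=1}^na_j=\sum_{j=1}^na_j^2=q .
$$
As every $a_j$ is less than one, we have $q<n$, and the weights $(1-a_j)/(n-q)$ form a probability vector that meets the constraint. Therefore
$$
\mathcal R\ge(1-q/n)^{-n}\prod_{j=1}^n(1-a_j)\ge e^q\prod_{j=1}^n(1-a_j).
$$
Any $\pi\in\mathcal P_n$ that meets the constraint satisfies $\sum_j\pi_ja_j=0$. The nonnegative numbers $n\pi_j(1+a_j)$ then have average one, so their product is at most one. This proves (1.1).

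Put $c=\delta/(3(1-\delta))$. For $|y|\le\delta$, the logarithmic series yields
$$
\log(1+y)\ge y-\frac{y^2}2-\frac13\sum_{i\ge3}|y|^i\ge y-\frac{y^2}2-cy^2 .
$$
Using this with $y=-a_j$ on the left of (1.1) and with $y=a_j$ on the right, we obtain
$$
-q/2-cq\le\log\mathcal R\le-q/2+cq,
$$
which is (2.1). $\square$

The next three remarks are not needed for the theorems.

**Remark 2.1.** Let $\lambda$ be the smallest eigenvalue of $S$ and $x^*=\max_j|x_j|$. If $\lambda>|\bar x|x^*$, then $\delta\le|\bar x|x^*/\lambda<1$ and $q\le n|\bar x|^2/\lambda$, so that
$$
|-2\log\mathcal R-q|\le\frac{2n|\bar x|^3x^*}{3\lambda(\lambda-|\bar x|x^*)} .
$$
This implies Lemma 8.1 of [10], which requires $\lambda>5|\bar x|x^*$ and has a larger right-hand side.

**Remark 2.2.** Neither the threshold $\delta<1$ nor the constant $2/3$ can be improved. Take $m=1$, $n\ge2$, $0<d\le1$, and
$$
x_1=1,\qquad x_2=\dots=x_n=-\frac{1-d}{n-1}.
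$$
The constraint forces $\pi_1=(1-d)/(n-d)$, and the remaining weights are best taken equal. Thus $\mathcal R=(1-d)(1-d/n)^{-n}$. For $d=1$ we have $\delta=1$ and $\mathcal R=0$. For $d<1$ and $n\to\infty$ we have $\delta\to d$, $q\to d^2$ and
$$
-2\log\mathcal R-q\to-2\log(1-d)-2d-d^2 .
$$
This limit is $\tfrac23d^3+O(d^4)$ as $d\to0$.

**Remark 2.3.** The two sides of (1.1) also agree to third order. Under the assumptions of Lemma 2.1, keeping one more term of the series gives
$$
\Big|-2\log\mathcal R-q-\frac23\sum_{j=1}^na_j^3\Big|\le\frac1{2(1-\delta)}\sum_{j=1}^na_j^4 .
$$
Shen and Xu (2026 [12]) reach the same two leading terms, in growing dimension, by analyzing the multiplier.

## 3. A general result

Consider random vectors $T_{n1}(t),\dots,T_{nn}(t)$ in $\mathbb R^m$, defined for $t\in\mathbb R^k$ with $|t|\le C_n$, where the $C_n$ are positive numbers. Let $\mathcal R_n(t)$ be their empirical likelihood, and put
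$$
M_n(t)=n^{-1/2}\max_{1\le j\le n}|T_{nj}(t)|,\qquad V_n(t)=n^{-1/2}\sum_{j=1}^nT_{nj}(t),\qquad S_n(t)=\frac1n\sum_{j=1}^nT_{nj}(t)T_{nj}(t)^\top .
$$
In this section, order symbols involving $t$ are uniform over $|t|\le C_n$. The conditions are those of Section 8 of [10].

**(B1)** $(1+|t|)M_n(t)=o_P(1)$.

**(B2)** $S_n(t)=W+o_P(1)$ for some positive definite matrix $W$.

**(B3)** $V_n(t)=U_n-At+o_P(1+|t|)$ for some $m\times k$ matrix $A$ and $m$-dimensional random vectors $U_n=O_P(1)$.

**Theorem 3.1.** *Under (B1)–(B3),*
$$
-2\log\mathcal R_n(t)=(U_n-At)^\top W^{-1}(U_n-At)+o_P\big((1+|t|)^2\big) \tag{3.1}
$$
*and*
$$
\log\frac{\mathcal R_n(t)}{\mathcal R_n(0)}=t^\top A^\top W^{-1}U_n-\frac12t^\top A^\top W^{-1}At+o_P\big((1+|t|)^2\big). \tag{3.2}
$$

*Proof.* By (B2), all the matrices $S_n(t)$ are invertible on an event whose probability tends to one, and $S_n(t)^{-1}=W^{-1}+o_P(1)$. By (B3), $V_n(t)=O_P(1+|t|)$. For $x_j=T_{nj}(t)$, the quantities in Lemma 2.1 therefore satisfy
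$$
\delta\le|V_n(t)|\,|S_n(t)^{-1}|\,M_n(t)=o_P(1)
$$
by (B1), and
$$
q=V_n(t)^\top S_n(t)^{-1}V_n(t)=(U_n-At)^\top W^{-1}(U_n-At)+o_P\big((1+|t|)^2\big).
$$
With probability tending to one, the lemma thus applies for all $t$ at once. Its error bound is $o_P((1+|t|)^2)$ because $q=O_P((1+|t|)^2)$. This proves (3.1). Subtracting the case $t=0$ and dividing by $-2$ gives (3.2). $\square$

It remains to verify the three conditions in the setting of the introduction. The estimates used for this are standard and also appear in [9] and [10].

**PROOF OF THEOREM 1.1.** Fix $C>0$. Take $C_n=C$ and $T_{nj}(t)=\hat u_n(Z_j,\theta+n^{-1/2}t)$, which is defined for all large $n$ since $\Theta$ is open. The factor $1+|t|$ is now bounded and plays no role. Since $E|U_n|^2$ is the trace of $W$, we have $U_n=O_P(1)$, and (B3) is (L2).

Let $X_n(t)$ and $Y_n$ be the $m\times n$ matrices with columns $n^{-1/2}T_{nj}(t)$ and $n^{-1/2}w_j$, respectively. Then (L1) says that $|X_n(t)-Y_n|=o_P(1)$. The law of large numbers gives $Y_nY_n^\top=W+o_P(1)$, and taking traces shows $|Y_n|=O_P(1)$. Hence
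$$
S_n(t)=X_n(t)X_n(t)^\top=Y_nY_n^\top+o_P(1)=W+o_P(1),
$$
which is (B2). Finally, (B1) holds because
$$
M_n(t)\le|X_n(t)-Y_n|+n^{-1/2}\max_{1\le j\le n}|w_j|
$$
and, for every $\epsilon>0$,
$$
P\Big(\max_{1\le j\le n}|w_j|>\epsilon n^{1/2}\Big)\le\epsilon^{-2}E\big[|w_1|^2\mathbf 1[|w_1|>\epsilon n^{1/2}]\big]\to0 .
$$
The two assertions of the theorem are now (3.1) and (3.2). $\square$
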